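# Which Norms Admit Fast Approximate Agreement? A Dichotomy for the Cluster-Based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous decentralized SGD keeps the local copies of a model together by *multidimensional approximate agreement*, in which processes output nearby points in the convex hull of their inputs. In the Euclidean norm, the number of rounds this takes depends neither on the dimension nor on the number of processes. We determine all norms with this property.

We work in the cluster-based model, with $n$ processes and up to $f$ crashes, where $f$ is too small to partition the system. A round consists of one write, one message exchange and one atomic snapshot, all of unrestricted size. For every Banach space $X$ and every fixed contraction factor, there are only two possibilities. If $X$ is *superreflexive*, that is, has an equivalent uniformly convex norm, then a constant number of rounds suffices. Otherwise, the optimal number of rounds is $\log^*\frac{n}{n-f}\pm O(1)$. The lower bound also holds for randomized algorithms against a weak adversary. The upper bound is attained by one deterministic algorithm for all norms at once.

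The one-round case of the lower bound implies that every Banach space with uniform normal structure is superreflexive.

## 1 Introduction

In *multidimensional approximate agreement* (MDAA), each of $n$ asynchronous processes starts with a vector and outputs a point in the convex hull of the inputs. The diameter of the outputs must be at most $q$ times that of the inputs, for a given $q\in(0,1)$. In learning applications the vectors are model parameters. The convex hull condition then guarantees that no convex cost is larger at an output than at the worst input.

Attiya and Schiller [6] base their non-convex SGD algorithm on MDAA. They work in the *cluster-based model*, where all processes exchange messages and those in the same cluster also share memory. Their MDAA algorithm takes $O(\log(2/q))$ rounds, whatever the dimension $d$ and the number of processes. This is why neither parameter enters the overhead of their SGD algorithm.

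Their analysis, like that of Függer and Nowak [13] before it, relies on the parallelogram law. Optimization often uses other norms, such as $\ell_1$ for probability vectors, $\ell_\infty$ for coordinatewise guarantees, and the nuclear and spectral norms for matrices. Comparing such a norm with a Euclidean one costs $O(\log d)$ additional rounds. This paper determines when a cost is unavoidable, and how large it is.

Suppose that up to $f$ processes crash and that this cannot partition the system. Let $R_X$ be the optimal number of rounds for MDAA in a Banach space $X$, where a round includes one atomic snapshot of the cluster's memory (Section 3.1). For every fixed $q$, we prove

$$
R_X=\begin{cases}O(1)&\text{if $X$ is superreflexive,}\\[2pt] \log^*\dfrac{n}{n-f}\pm O(1)&\text{otherwise.}\end{cases}\tag{1}
$$

The constant in the first line depends on $X$ and $q$, and the one in the second only on $q$. No space has an intermediate growth rate. The superreflexive spaces include $\ell_p$ and the Schatten classes for $1<p<\infty$. They are also the spaces on whose unit ball online mirror descent has sublinear dimension-free regret [26].

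*The main contribution is the lower bound* (Theorem 3). It must cover spaces that look nothing like $\ell_1$. For example, there are non-reflexive spaces of type 2 [17], in which mini-batching reduces noise at the Euclidean rate and large copies of $\ell_1^k$ cannot be embedded with bounded distortion.

The proof places the processes on a regular tree. A random schedule lets each of two adjacent processes see a ball centered at itself. If the algorithm respects the symmetries of the tree, each of the two gives little weight to the other's side. A failure of superreflexivity provides inputs for which this discrepancy is a large distance. However, these inputs come with a linear order, and the algorithm could use its endpoints to break the symmetry. We hide the endpoints by winding the order many times around a circle and applying Ramsey's theorem.

*The upper bounds* are shorter. In superreflexive spaces, the Euclidean rule of [13] works after a change of norm (Theorem 1). In arbitrary spaces, we derandomize a consensus technique of Aspnes [3] by taking expectations (Theorem 2). This also replaces the $O(\log d)$ overhead by $\log^*d$ for every norm on $\mathbb R^d$, which is optimal for the four norms above (Corollary 1).

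*Two further consequences* concern algorithms whose averaging weights do not depend on the values (Corollary 2), and the geometry of Banach spaces (Corollary 3).

## 2 Related Work

Approximate agreement was introduced over the reals in [11] and extended to vectors, with the convex hull condition, in [21]. Függer and Nowak [13] obtained contraction $\sqrt{7/8}$ per round in every inner product space. Melnyk [20] improved this to $1/\sqrt2$, and [22] studies dimension-free contraction under a weaker validity condition. These results concern the Euclidean norm. The cluster-based model comes from [25], its resilience threshold from [4], and its MDAA algorithm from [6].

Classical round lower bounds for approximate agreement are of order $\log(1/q)$ and do not grow with $n$ [15]. Bounds that grow with $n$ are known when each register access is charged separately [5]. In our model a process reads its entire cluster memory in one operation, so the obstacle is of a different kind.

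Aspnes [3] solves randomized consensus against an oblivious adversary with $O(\log^*n)$ expected snapshot operations. Lemma 4 is his argument. Lemma 3 adapts the standard common-core technique [7]. Using Ramsey's theorem to make an algorithm order-invariant is also standard [23].

Bourgain [8] characterized superreflexivity through metric embeddings of trees. Our tree describes a schedule, and its metric is not embedded. We take our inputs from the bases of Brunel and Sucheston [9, 10], which Ostrovskii and Randrianantoanina [24] used to embed diamond graphs. Interlaced tuples of indices also appear in Kalton's work on reflexive spaces [18].

Uniform normal structure is known to imply reflexivity [19]. Whether it implies superreflexivity is a long-standing question in metric fixed point theory (see [2, 14]), and we are not aware of an earlier answer.

## 3 Preliminaries

Logarithms are binary, and $\log^*x$ is the number of times $\log$ must be applied to $x$ to reach a value at most 1.

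### 3.1 Model of Computation

The $n\ge2$ processes are divided into disjoint clusters, and at most $f<n$ of them crash. Throughout,
$$s=n-f,\qquad m=\lfloor n/s\rfloor .$$
The system is *partition-free* if, for every set of $s$ processes, the clusters that meet the set together contain more than $n/2$ processes. This is the condition $f\le f^*$ of [6]. Our algorithms assume it, and our lower bound does not need it.

Each process owns a single-writer register in the memory of its cluster. In its round $r$, a process does the following.

1. It writes to its register and sends a message to every process, including itself.
2. It waits until round-$r$ messages from $s$ processes have arrived.
3. It *scans*: it takes an atomic snapshot of its cluster's registers and reads all messages that have arrived.

Message size, register size and local computation are unrestricted. A process may use information from any round, including rounds later than its own. Snapshots can be built from reads and writes [1], and here a snapshot counts as one operation. With one cluster and $f=n-1$, this is the usual wait-free snapshot model. Waiting for fewer messages, or reading the registers one at a time, only gives the adversary more freedom, so the lower bound covers such algorithms too.

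A *schedule* specifies the order of writes, sends, deliveries and scans. In an $R$-round algorithm, a process outputs after its round $R$. The algorithm *solves $q$-MDAA in $X$* if the following hold for every schedule and all inputs $x_1,\dots,x_n\in X$, where $D=\max_{i,j}\|x_i-x_j\|$.

- **Convexity.** Every output lies in $\operatorname{conv}\{x_1,\dots,x_n\}$.
- **Contraction.** Any two outputs satisfy $\|y_i-y_j\|\le qD$.

(In [6], contraction is stated for squared distances.) An algorithm is *linear* if each output is a convex combination of the inputs whose weights depend only on the schedule.

### 3.2 Normed Spaces

All spaces are real. A norm is *uniformly convex* if for every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\varepsilon$ imply $\|(x+y)/2\|\le1-\delta(\varepsilon)$.

A space $E$ is *finitely representable* in $X$ if, for every $\varepsilon>0$, every finite-dimensional subspace of $E$ has a linear map $T$ into $X$ with $\|x\|\le\|Tx\|\le(1+\varepsilon)\|x\|$. This relation is transitive. A Banach space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive. We use three classical results.

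**Fact 1** (James, Enflo; see [12]). *A Banach space is superreflexive if and only if it has an equivalent uniformly convex norm.*

**Fact 2** (Brunel and Sucheston [9, 10]; see also [24, Section 2]). *If $X$ is not superreflexive, then some Banach space $E$ that is finitely representable in $X$ has a basis of unit vectors $e_1,e_2,\dots$ with the following properties, for all finite sums.*

- *Spreading: $\|\sum_i a_ie_{k_i}\|=\|\sum_i a_ie_i\|$ whenever $k_1<k_2<\cdots$.*
- *Merging: replacing adjacent coefficients $a_i,a_{i+1}$ by $a_i+a_{i+1},\,0$ does not increase $\|\sum_i a_ie_i\|$.*

**Fact 3** (James [16]). *A Banach space that contains an isomorphic copy of $c_0$ contains a $(1+\varepsilon)$-isomorphic copy of $c_0$ for every $\varepsilon>0$.*

### 3.3 Basic Reductions

Randomization does not help against an adversary that fixes the schedule in advance.

**Lemma 1.** *Suppose that a randomized $R$-round algorithm, with private or shared coins, satisfies convexity, and that $\mathbb E\|y_i-y_j\|\le qD$ for all fixed inputs, every fixed schedule and all $i,j$ that output. Then a deterministic $R$-round algorithm solves $q$-MDAA.*

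*Proof.* Let the processes write and send everything they know. A process can then compute the output it would have produced under the actual schedule, for every value of all the coins. It outputs the expectation. This point lies in the convex hull of the inputs, and $\|\mathbb Ey_i-\mathbb Ey_j\|\le\mathbb E\|y_i-y_j\|$. ∎

The next two lemmas reduce the design of algorithms to a single cluster.

**Lemma 2.** *In a partition-free system with $s\le n/3$, some cluster $P$ meets every set of $s$ processes.*

*Proof.* Suppose that no cluster has more than $n/2$ processes. Then some union of clusters has size in $[n/3,n/2]$. Indeed, if some cluster has size at least $n/3$, take it. Otherwise, add clusters until the size lies in $[n/3,2n/3)$, and take this union or its complement. Any $s$ processes in the union contradict partition-freedom.

Hence some cluster $P$ holds a majority. By partition-freedom, every set of $s$ processes meets $P$. ∎

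In this case it suffices for the members of $P$ to compute outputs. In one more round they send these outputs to everyone, and each process adopts the output of the lowest-numbered member of $P$ that it hears from.

**Lemma 3.** *In a partition-free system with $s>n/3$, a linear algorithm solves $q$-MDAA in every normed space in $3\lceil\log_{3/2}(1/q)\rceil$ rounds.*

*Proof.* In the first round, each process collects at least $s$ inputs, tagged by their owners. In the second, it writes this set and takes the union of the sets written in its cluster. All members of a cluster that finish this round know the set written first in that cluster. In the third round, each process sends its union, and averages all the inputs in the unions it receives.

Any two processes hear from members of a common cluster, so their averages have at least $s$ inputs in common. Each common input has weight at least $1/n$ in both averages. The averages are therefore within $(1-s/n)D\le2D/3$ of each other. Repeating these three rounds proves the lemma. ∎

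## 4 Superreflexive Norms

The MidExtremes rule [13] maps a finite set to the midpoint of two of its points at maximum distance. It contracts in every uniformly convex norm.

**Theorem 1.** *For every superreflexive $X$ there is a constant $C_X$ such that $q$-MDAA in $X$ can be solved in $C_X\log(2/q)$ rounds in every partition-free system.*

*Proof.* By Section 3.3, it suffices to give an algorithm for the cluster $P$. By Fact 1, there is a uniformly convex norm with $\|x\|\le|x|\le C\|x\|$. In each round, a member of $P$ writes its value, scans, and applies MidExtremes for $|\cdot|$ to the values it sees from that round. Here and in Section 5, registers retain the entries of all rounds.

Let $D'$ be the $|\cdot|$-diameter of the values written in a round. Consider two new values $y=(a+b)/2$ and $y'=(a'+b')/2$. Both $a$ and $b$ are within $D'$ of $y'$. So if $|a-b|\ge D'/4$, then $|y-y'|\le(1-\delta(1/4))D'$. The same holds if $|a'-b'|\ge D'/4$.

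Otherwise, both processes saw sets of diameter less than $D'/4$. Both sets contain the value written first in the round, so $|y-y'|\le D'/2$.

Thus each round shrinks the $|\cdot|$-diameter by a constant factor. Shrinking it by $q/C$ gives $q$-contraction for $\|\cdot\|$. ∎

## 5 Arbitrary Norms

By Lemma 1, we may use shared coins and fix the schedule in advance. In Algorithm 1, each member of $P$ holds a *token*, which carries a *label* from a known finite set.

> **Algorithm 1.** Label reduction, following [3]: code for a member of $P$
>
> Shared coins: independent uniformly random orders $<_1,<_2,\dots$ of the labels
>
> **for** $r=1,2,\dots$ **do**
> 1. write the current token, tagged with $r$
> 2. scan
> 3. among the visible tokens tagged with $r$, adopt one whose label is $<_r$-largest

**Lemma 4.** *Suppose that the initial tokens are independent of the orders $<_r$ and have at most $1+y$ distinct labels in expectation. Let $\varepsilon\in(0,1)$. After $\log^*y+\lceil\log(3/\varepsilon)\rceil$ rounds, all remaining tokens have the same label with probability at least $1-\varepsilon$.*

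*Proof.* Suppose that $1+Y$ distinct labels are written in a round, and list them in order of first appearance. Every scan sees a prefix of this list. So the $j$th label can be adopted only if it is the largest of the first $j$, which has probability $1/j$. The expected number of adopted labels other than the first is therefore at most
$$\sum_{j=2}^{Y+1}\frac1j\le\varphi(Y),\qquad\text{where }\varphi(Y)=\min\{\ln(1+Y),\,Y/2\}.$$
The function $\varphi$ is increasing and concave. By Jensen's inequality, the expected number of surplus labels after $r$ rounds is at most the $r$th iterate of $\varphi$ at $y$. Since $\varphi(t)\le\log t$ for $t\ge3$, this is at most 3 after $\log^*y$ rounds. It then halves in every round, and Markov's inequality completes the proof. ∎

**Theorem 2.** *Consider a partition-free system.*

*(a) One deterministic linear algorithm solves $q$-MDAA in every normed space in $\log^*m+O(\log(2/q))$ rounds.*

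*(b) In every $d$-dimensional normed space, $q$-MDAA can be solved deterministically in $\log^*d+O(\log(2/q))$ rounds.*

*The implied constants are absolute.*

*Proof.* Again it suffices to consider the cluster $P$.

(a) In the first round, each member of $P$ collects at least $s$ inputs, each labeled by its owner. In the second, it writes this set, scans, and forms the union of the visible sets. Its token is the element of the union whose label is largest in a shared random order.

These unions are nested, and their sizes lie between $s$ and $n$. So the expected number of distinct tokens is at most $1+\sum_{j=s+1}^n1/j\le1+m$. Run Algorithm 1 with $\varepsilon=q$, and output the input on the final token. Two outputs differ with probability at most $q$, so Lemma 1 applies. No choice depends on the input values, so the resulting algorithm is linear.

(b) Using an Auerbach basis, choose coordinates in which $\|x\|_\infty\le\|x\|\le d\|x\|_\infty$. Let $L=\lceil\log(8d/q)\rceil$. Each member $i$ of $P$ writes its input and scans. It sets $\sigma_i=\lceil\log D_i\rceil$, where $D_i$ is the diameter of the inputs it sees. If $z$ is the input written first, then $\|x_i-z\|\le2^{\sigma_i}$.

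The token of $i$ is $(x_i,\sigma_i)$. Its label is
$$\bigl(\sigma_i\bmod L,\ \ \lfloor2^{L-\sigma_i}x_i\rfloor\bmod2^{L+2}\bigr),$$
where the second entry is computed coordinatewise. If $D_i=0$, then $\sigma_i=-\infty$ and a special label is used.

Run Algorithm 1 with $\varepsilon=q/4$. There are at most $1+L2^{(L+2)d}$ labels, so this takes $\log^*d+O(\log(2/q))$ rounds. Then run $\lceil\log(4/q)\rceil$ more rounds. In each, a shared fair coin decides whether processes adopt the visible token of that round with the largest or with the smallest $\sigma_i$. Output the input on the final token.

Assume $D>0$ and let $\sigma=\lceil\log D\rceil$. Call a token *large* if $\sigma_i>\sigma-L$, and *small* otherwise. In each of the last rounds, with probability $1/2$ the coin favors the kind of the token written first, and then only that kind survives. So with probability at least $1-q/2$, all final tokens have the same label and the same kind.

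Two small tokens are within $2\cdot2^{\sigma-L}$ of each other. Two large tokens with the same label have $\sigma_i=\sigma_j$. Their rounded coordinates differ by at most $2^{L+1}$ and are congruent modulo $2^{L+2}$, so they are equal, and $\|x_i-x_j\|\le d2^{\sigma-L}$. In both cases the distance is at most $2d\,2^{\sigma-L}\le qD/2$. Hence the expected distance is at most $qD$, and Lemma 1 applies. ∎

## 6 Impossibility of Fast Agreement without Superreflexivity

Fix a deterministic algorithm that solves $q$-MDAA in $X$ in $R\ge1$ rounds, and let
$$K=\lceil10/(1-q)\rceil.$$
We first construct a random schedule, then the inputs, and finally show that two outputs are far apart.

### 6.1 The Schedule

**Group executions.** Take at most $m$ disjoint *groups* of $s$ processes each, and give the groups distinct names. All members of a group get the same input.

A group *writes* when its members perform step 1 of their next round, one after another. It *scans* when all pending messages to its members are delivered, in order of round and sender, and its members then finish the round. They can do so because the group itself supplies $s$ messages. Any finite sequence in which each group alternately writes and scans, at most $R$ times, extends to a failure-free execution.

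The *view* of a group after round 0 is its name. Its view after round $r$ consists of its name and a set of pairs. This set contains $(j,W)$ for each $j$th write of a group that precedes the scan, where $W$ is the writer's view after round $j-1$. Views contain no inputs.

By induction along the execution, the state of each member of a group is determined by the group's view and the inputs of the groups named in that view. The *output of a group* is the output of its first member. It lies in the convex hull of the inputs named in its view, since all other inputs can be replaced by its own without changing its state.

**The tree.** Let $p,p'$ be adjacent vertices of the infinite $K$-regular tree, and let $B(v,a)$ denote the ball of radius $a$ around $v$. Set $a_R=0$, and for $r=R,\dots,1$ define
$$\ell_r=K^{3a_r+3},\qquad a_{r-1}=a_r+(2a_r+1)(\ell_r+\dots+\ell_R).$$
Let $A_r=B(p,a_r)\cup B(p',a_r)$ and $V=A_0$. The set $A_r$ has diameter $2a_r+1$ and at most $2K^{a_r}$ vertices. We use one group for each vertex of $V$.

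**Lemma 5.** $\log^*|V|\le R+\log^*(K^8)$.

*Proof.* The numbers $\ell_r,\dots,\ell_R$ are strictly decreasing powers of $K$, so their sum is at most $2\ell_r$. Hence
$$a_{r-1}+2\le(4a_r+3)K^{3a_r+3}\le K^{4a_r+5}.$$
Put $b_r=K^{4a_r+8}$. Then $\log b_{r-1}=4(a_{r-1}+2)\log K\le b_r$. The lemma follows because $b_R=K^8$ and $|V|\le b_0$. ∎

Let $I_1,\dots,I_R$ be consecutive intervals of integers, of lengths $\ell_1,\dots,\ell_R$. For $t\in I_j\cup\dots\cup I_R$, put
$$\rho_j(t)=(2a_j+1)(t-\min I_j).$$
Note that $0\le\rho_j(t)\le a_{j-1}-a_j$. Give every vertex $v$ independent uniform *times* $\tau_r(v)\in I_r$, for $1\le r\le R$. Define formal views by $W_0(v)=v$ and
$$W_r(v)=\Bigl(v,\ \bigl\{(j,W_{j-1}(u)):\ 1\le j\le r,\ u\in B\bigl(v,\rho_j(\tau_r(v))\bigr)\bigr\}\Bigr).\tag{2}$$
For $c\in\{p,p'\}$ and $j\le r$, the bound on $\rho_j$ gives
$$v\in B(c,a_r)\ \Longrightarrow\ B\bigl(v,\rho_j(\tau_r(v))\bigr)\subseteq B(c,a_{j-1}).\tag{3}$$
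So $W_R(c)$ involves only the vertices of $B(c,a_0)$ and their times.

Let $\mathcal G$ be the event that, for every $r$, the times $\tau_r(v)$ of the vertices $v\in A_r$ are distinct.

**Lemma 6.** *$\Pr[\mathcal G]\ge1-1/K$. When $\mathcal G$ holds, there is a group execution in which $p$ and $p'$ complete round $R$ with views $W_R(p)$ and $W_R(p')$.*

*Proof.* The $a_r$ are distinct nonnegative integers, so $\mathcal G$ fails with probability at most
$$\sum_r\binom{|A_r|}{2}\frac1{\ell_r}\le\sum_r2K^{-a_r-3}\le\frac1K.$$

Suppose $\mathcal G$ holds. Go through the pairs $(r,v)$ with $1\le r\le R$ and $v\in A_r$, in increasing order of $t=\tau_r(v)$. For $j=1,\dots,r$, let every $u\in B(v,\rho_j(t))$ perform its $j$th write, unless it has already done so. Then let $v$ perform its $r$th scan.

Each group alternates writes and scans. Indeed, $v$ belongs to its own balls, so its $r$th write precedes its $r$th scan. A $j$th write with $j\ge2$ occurs after the interval $I_{j-1}$. By (3), the writer belongs to $A_{j-1}$, so it performed its $(j-1)$st scan during $I_{j-1}$.

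Now suppose that $(r',v')$, at time $t'$, precedes $(r,v)$, at time $t$. Then $r'\le r$. For $j\le r'$, both vertices lie in $A_j$, so
$$\operatorname{dist}(v,v')\le2a_j+1\le\rho_j(t)-\rho_j(t').$$
Thus $B(v',\rho_j(t'))\subseteq B(v,\rho_j(t))$. Consequently, when $v$ scans, the groups that have performed a $j$th write are exactly $B(v,\rho_j(t))$ for $j\le r$, and there are none for $j>r$. By induction, the view of $v$ is given by (2). ∎

### 6.2 The Inputs

From now on, $X$ is not superreflexive. For a basis as in Fact 2, put $u_j=e_{2j-1}-e_{2j}$ and
$$\lambda(N)=\|u_1+\dots+u_N\|.$$

**Lemma 7.** *The space $E$ in Fact 2 can be chosen so that $\lambda$ is unbounded.*

*Proof.* Suppose $\lambda\le\Lambda$. By spreading, every sum of distinct $u_j$ has norm at most $\Lambda$, so every signed sum has norm at most $2\Lambda$. Merging the two coefficients of $u_j$ deletes it from a linear combination. Hence
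$$\lambda(1)\max_j|\alpha_j|\le\Bigl\|\sum_j\alpha_ju_j\Bigr\|\le2\Lambda\max_j|\alpha_j|,$$
and $E$ contains an isomorphic copy of $c_0$.

The space $\ell_1^k$ embeds isometrically in $\ell_\infty^{2^k}$. So Fact 3 shows that $\ell_1$ is finitely representable in $E$, and hence in $X$. Replace $E$ by $\ell_1$. Its standard basis satisfies spreading and merging, and has $\lambda(N)=2N$. ∎

Let $M=K|V|$, choose $N$ with $\lambda(N)\ge2KM$, and let $h=N+M$. Each input will be the image of a sum of $h$ basis vectors, and different groups will use disjoint sets of basis vectors. We first arrange that only the relative order of their indices matters.

Group names are taken from $[|V|]=\{1,\dots,|V|\}$. A *pattern* $\Pi$ is a round-$R$ view that occurs in some group execution, together with a linear order on $S\times[h]$, where $S$ is the set of names in the view. Given an injective linear map $T:\operatorname{span}(e_1,\dots,e_d)\to X$ and an increasing map $\iota:S\times[h]\to[d]$, give group $i\in S$ the input
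$$T\sum_{\omega\in[h]}e_{\iota(i,\omega)}.$$
These inputs are linearly independent. So the output for this view is a convex combination of them with a unique weight vector, which we denote by $w(\Pi,\iota)$.

**Lemma 8.** *There are an integer $d$, a map $T$ with $\|x\|\le\|Tx\|\le(1+1/K)\|x\|$, a set $J\subseteq[d]$ of size $|V|h$, and probability vectors $w(\Pi)$ such that*
$$\|w(\Pi,\iota)-w(\Pi)\|_1\le1/K$$
*for every pattern $\Pi$ and every increasing $\iota$ with values in $J$.*

*Proof.* Put $g=|V|h$. Given $d$ and $T$, color each $g$-subset of $[d]$ as follows. For each pattern $\Pi$, let $\iota$ map onto the first $|S|h$ elements of the subset, and round the entries of $w(\Pi,\iota)$ down to multiples of $1/(K|V|)$. The color is the list of all these rounded vectors.

There are finitely many patterns, so the number of colors has a bound that depends on neither $d$ nor $T$. Choose $d$ so large that Ramsey's theorem gives a homogeneous set of size $2g$, and then choose $T$ by finite representability.

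Let $J$ be the first half of the homogeneous set. Every subset of $J$ is an initial segment of some $g$-subset of the homogeneous set. Hence, for each $\Pi$, all vectors $w(\Pi,\iota)$ with $\iota$ mapping into $J$ have the same rounding. Let $w(\Pi)$ be any one of them. ∎

When $\mathcal G$ fails, a formal view (2) may not occur in any execution. For such a view, with any order, let $w(\Pi)$ put all its weight on the owner of the view.

Let $H$ be the set of vertices of $V$ that are closer to $p$ than to $p'$, and let $H'=V\setminus H$. These are trees rooted at $p$ and $p'$. A *random listing* of a rooted tree puts the root and the subtrees of its children in uniformly random order, and lists each subtree recursively and independently. We make three further random choices, independently of each other and of the times:

- a uniform bijection $\nu:V\to[|V|]$, which names the groups;
- an order $\prec$ on $V$, given by a random listing of $H$ followed by an independent random listing of $H'$;
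- independent uniform *offsets* $k_u\in[M]$, for $u\in V$.

Place $(u,\omega)\in V\times[h]$ in *row* $k_u+\omega$. Order $V\times[h]$ by rows, and by $\prec$ within each row. Let $\iota:V\times[h]\to J$ be the increasing bijection, and put
$$x_u=\sum_{\omega\in[h]}e_{\iota(u,\omega)}.$$
The group of $u$ gets the input $Tx_u$. Processes outside the groups get $Tx_p$.

**Lemma 9.** *For all $u,v\in V$ and all probability vectors $\alpha,\alpha'$ on $V$,*
$$\|x_u-x_v\|\le\Bigl(1+\frac1K\Bigr)\lambda(N),\qquad\Bigl\|\sum_{u\in V}(\alpha_u-\alpha'_u)x_u\Bigr\|\ge\Bigl(\alpha(H)-\alpha'(H)-\frac1K\Bigr)\lambda(N).$$

*Proof.* Each of the rows $M+1,\dots,M+N$ contains exactly one element for each vertex. Let $\bar x_u$ be the part of $x_u$ in these rows. The rest of $x_u$ has $M$ terms, so $\|x_u-\bar x_u\|\le M\le\lambda(N)/(2K)$.

For $u\ne v$, the vector $\bar x_u-\bar x_v$ has $2N$ nonzero coefficients, which alternate between $1$ and $-1$. By spreading, its norm is $\lambda(N)$. This gives the first inequality.

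For the second, consider $\sum_u(\alpha_u-\alpha'_u)\bar x_u$. In each row, merge the coefficients that belong to $H$, and merge those that belong to $H'$. This leaves $N$ consecutive pairs $(\Delta,-\Delta)$, where $\Delta=\alpha(H)-\alpha'(H)$. So the norm is at least $|\Delta|\lambda(N)$. Restoring the other rows changes it by at most $2M\le\lambda(N)/K$. ∎

### 6.3 The Lower Bound

For $c\in\{p,p'\}$, let $\Pi_c$ consist of the view $W_R(c)$ and the order inherited from $V\times[h]$, with each vertex replaced by its name. Define a probability vector $\mu_c$ on $V$ by letting $\mu_c(u)$ be the weight that $w(\Pi_c)$ gives to $\nu(u)$. By Lemma 8, this approximates the weights of the output of $c$.

The two halves of the tree occupy the two ends of $\prec$. The next lemma shows that the offsets hide where these ends are.

**Lemma 10.** $\mathbb E\,\mu_p(H')\le2/K$ *and* $\mathbb E\,\mu_{p'}(H)\le2/K$.

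*Proof.* Fix $c\in\{p,p'\}$ and let $B=B(c,a_0)$. Removing $c$ splits $B$ into $K$ isomorphic *branches*. Let $C$ be the branch that contains the other vertex of $\{p,p'\}$. By (3), $\mu_c$ is supported on $B$, so we must show that $\mathbb E\,\mu_c(C)\le2/K$.

Also by (3), we can write $\mu_c=F(\tau,\nu,\prec,k)$, where $F$ depends only on the restrictions of its arguments to $B$. The same construction defines $F$ for any linear order on $B$ and any integer offsets. Transporting the arguments by an automorphism of $B$ that fixes $c$ leaves the named pattern unchanged. It therefore transports the value of $F$ by the same automorphism.

Let $U$ be the set of vertices of $B$ that precede $c$ in $\prec$. Let $\prec_c$ be the order on $B$ obtained by moving $U$ from the beginning to the end. Moving the elements of $U$ from the beginning of each row to the end of the previous row does not change the order on $B\times[h]$. Therefore
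$$F(\tau,\nu,\prec,k)=F(\tau,\nu,\prec_c,k-\mathbf 1_U).$$
Conditioned on $\tau$, $\nu$ and $\prec$, the laws of $k-\mathbf 1_U$ and $k$ are at total variation distance at most $|U|/M\le1/K$. Hence
$$\mathbb E\,\mu_c(C)\le\mathbb E\bigl[F(\tau,\nu,\prec_c,k)(C)\bigr]+\frac1K.\tag{4}$$

It remains to find the law of $\prec_c$. Under $\prec$, the set $B$ consists of $K+1$ consecutive blocks, namely $\{c\}$ and the $K$ branches. Each branch carries an independent random listing. This includes $C$, because deleting the last level of a tree preserves random listings.

The block $C$ is last if $c=p$ and first if $c=p'$, and the other $K$ blocks are in uniformly random order. So the *cyclic* order of the $K+1$ blocks is uniform. It follows that $\prec_c$ lists $c$ first, and then the $K$ branches in uniformly random order.

Thus the law of $(\tau,\nu,\prec_c,k)$ on $B$ is invariant under all automorphisms that fix $c$. These automorphisms permute the branches transitively, so all $K$ branches have the same expected weight under $F(\tau,\nu,\prec_c,k)$. The expectation on the right of (4) is therefore at most $1/K$. ∎

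**Theorem 3.** *Let $X$ be a Banach space that is not superreflexive, let $q\in(0,1)$, and let $K=\lceil10/(1-q)\rceil$. For every division into clusters and every $f<n$, an $R$-round algorithm that solves $q$-MDAA in $X$ has*
$$R\ \ge\ \log^*\Bigl\lfloor\frac n{n-f}\Bigr\rfloor-\log^*(K^8).$$
*The same holds for randomized algorithms as in Lemma 1.*

*Proof.* By Lemma 1, we may assume that the algorithm is deterministic. Clearly $R\ge1$. If the inequality fails, then Lemma 5 gives $|V|<m$, so there are enough groups for the construction.

By Lemmas 6 and 10, the nonnegative random variable
$$Z=\mu_p(H')+\mu_{p'}(H)+\mathbf 1[\mathcal G\text{ fails}]$$
has expectation at most $5/K<1$. Fix an outcome with $Z\le5/K$. Then $\mathcal G$ holds, and
$$\mu_p(H)-\mu_{p'}(H)\ge1-5/K.$$

Run the execution of Lemma 6 with the inputs $Tx_u$. Let $\alpha$ and $\alpha'$ be the weight vectors of the outputs $y_p$ and $y_{p'}$. By Lemma 8, $\alpha(H)-\alpha'(H)\ge1-7/K$. Lemma 9 and the bounds on $T$ now give
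$$\|y_p-y_{p'}\|\ge\Bigl(1-\frac8K\Bigr)\lambda(N),\qquad D\le\Bigl(1+\frac1K\Bigr)^2\lambda(N).$$
Therefore
$$\frac{\|y_p-y_{p'}\|}{D}\ge\Bigl(1-\frac8K\Bigr)\Bigl(1-\frac2K\Bigr)>1-\frac{10}K\ge q,$$
which violates contraction. ∎

For $q=1/2$, the bound is $\log^*m-5$. Theorems 1, 2(a) and 3 together prove the dichotomy (1).

### 6.4 Consequences

The hard inputs lie in a finite-dimensional subspace of $X$, but its dimension comes from Ramsey's theorem. For the most common non-Euclidean norms we can determine the dependence on the dimension.

**Corollary 1.** *Fix $q$. Let $X$ be $\ell_1^d$, $\ell_\infty^d$, or the space of $d\times d$ matrices with the nuclear or spectral norm. In every partition-free system, the optimal number of rounds for $q$-MDAA in $X$ is $\log^*\min\{m,d\}\pm O(1)$.*

*Proof.* Theorem 2 gives the upper bound. For the lower bound in $\ell_1^d$, suppose that $|V|\le\min\{m,d\}$, and give the group named $i$ the $i$th unit vector. The output weights $\mu_c$ are then determined by the named view alone. The law of $(\tau,\nu)$ is invariant under the automorphisms used in Lemma 10, so $\mathbb E\,\mu_p(H')$ and $\mathbb E\,\mu_{p'}(H)$ are at most $1/K$.

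As before, some execution has $\mu_p(H)-\mu_{p'}(H)\ge1-3/K$. Its outputs are at distance at least $2(1-3/K)$, while $D=2$. This violates contraction. So $|V|>\min\{m,d\}$, and Lemma 5 gives the bound.

The other cases follow because $\ell_\infty^d$ contains $\ell_1^{\lfloor\log d\rfloor}$ isometrically, and the diagonal matrices form a copy of $\ell_1^d$ or $\ell_\infty^d$. ∎

The SGD analysis in [6] treats the weights of MDAA as constants when it takes expectations over the gradient noise. Under a weak adversary this is justified for linear algorithms, whereas the weights of MidExtremes depend on the values. Linearity has a cost even in one dimension.

**Corollary 2.** *Fix $q$. In every partition-free system, the optimal number of rounds of a linear algorithm for $q$-MDAA in $\mathbb R$ is $\log^*m\pm O(1)$.*

*Proof.* Theorem 2(a) gives the upper bound. Conversely, run a linear algorithm for $\mathbb R$ on every coordinate of inputs in $\ell_1$. For each functional $\phi$ of norm one, the numbers $\phi(y_i)$ are the outputs for the real inputs $\phi(x_i)$. So $|\phi(y_i-y_j)|\le qD$, and the algorithm solves $q$-MDAA in $\ell_1$. Apply Theorem 3. ∎

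A Banach space has *uniform normal structure* if there is $q<1$ such that every nonempty bounded closed convex set $C$ contains a point within distance $q\cdot\operatorname{diam}C$ of all points of $C$.

**Corollary 3.** *Every Banach space with uniform normal structure is superreflexive.*

*Proof.* Take one cluster and $f=n-1$. Each process writes its input and scans. It outputs a point as in the definition, for the convex hull of the inputs it sees in memory. Any two of these hulls are nested. Both outputs lie in the larger hull, and one of them is within $qD$ of every point of that hull. So one round solves $q$-MDAA for every $n$, and Theorem 3 implies that the space is superreflexive. ∎

## 7 Summary

In partition-free cluster-based systems with unit-cost snapshots, approximate agreement in the convex hull takes a number of rounds independent of $n$ and $f$ exactly when the space is superreflexive. In every other space it takes $\log^*\frac n{n-f}\pm O(1)$ rounds for a fixed contraction factor, and one linear algorithm attains this bound in all of them.

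The lower bound concerns the agreement task with the convex hull condition. It does not apply to optimization algorithms that avoid this task. The algorithms of Section 5 average over all values of the shared coins, and we have not tried to make their messages short or their local computation fast. It also remains open whether all non-superreflexive spaces have the same complexity when each snapshot is replaced by a single non-atomic pass over the registers.
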